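# Predictive Linear-Gaussian Models Are Strictly More Expressive than Switched Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the switched predictive linear-Gaussian model (sPLG), a predictive state model in which an action may change the dynamics, the sensor and the noise, as well as supply an additive input. It generalizes the cPLG of Rudary and Singh (2006), which subsumes linear dynamical systems (LDSs) with additive actions. We show that the sPLG subsumes switched LDSs of equal dimension, using the least possible number of parameters. We also determine when the converse holds. It is true with one mode or one dimension, and false otherwise: a two-dimensional sPLG with two modes is at total variation distance tending to one from every finite-dimensional switched LDS, even a time-varying one. Finally, we show that matching an $n$-dimensional sPLG for only polynomially many timesteps can require an LDS of dimension $2^{\Omega(n)}$.

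## 1. Introduction

A linear dynamical system (LDS) explains its observations by a latent Gaussian vector. In many control problems an action does more than push that vector: it selects a gear, a sensor or an operating regime, each with its own matrices. The resulting model is the switched LDS. Predictive state representations (PSRs) replace latent variables by predictions about experiments that the agent could perform (Littman et al., 2001). With discrete observations, PSRs are strictly more expressive than finite latent-state models (Jaeger, 2000; Singh et al., 2004).

For Gaussian observations, the known comparisons are inclusions. Rudary et al. (2005) introduced the predictive linear-Gaussian model (PLG), whose state is related to the predictor space of Akaike (1974). Rudary and Singh (2006, Theorem 1) proved that its controlled version, the cPLG, represents every LDS of the same dimension with additive actions and scalar observations. They later allowed vector observations (Rudary & Singh, 2008). For switched systems there is a deterministic realization theory (Petreczky et al., 2013), and a stochastic one for stationary processes with random switching (Petreczky & Vidal, 2014; Rouphael et al., 2024). Our setting asks for the correct distribution under every sequence of actions. We know of no earlier result in which a predictive linear-Gaussian model escapes all finite-dimensional latent ones.

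In this work, we extend the subsumption theorem to switched LDSs and prove that the resulting parameter count is optimal. Our main contribution is that the inclusion is then strict. We identify exactly where strictness begins, and show that it survives approximation, time-varying parameters and, as an exponential gap in dimension, restriction to short horizons.

## 2. The sPLG Model

At time $t$ the agent chooses a *mode* $a_t$ from a set $\mathcal A$ of size $k$ and an input $u_t\in\mathbb R^l$. It then observes $Y_t\in\mathbb R^m$. The history of actions and observations through time $t$ is $h_t$. Two models are *equivalent* if they give the observations the same distribution under every action sequence. A prime denotes transposition, and $e_i$ is the $i$th unit vector.

**Filters** We first describe the form of the update. An $n$-dimensional *filter* has an initial vector $\mu_0\in\mathbb R^n$ and a symmetric $n\times n$ matrix $\Sigma_0$. For each mode $a$ it has matrices $G_a$ ($n\times n$), $H_a$ ($m\times n$) and $L_a$ ($n\times l$), and a symmetric matrix of order $n+m$,

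$$W_a=\begin{pmatrix}F_a&C_a\\ C_a'&R_a\end{pmatrix}.$$

With $a=a_{t+1}$, let $s_t=H_a\Sigma_tH_a'+R_a$ and $f_t=G_a\Sigma_tH_a'+C_a$. The filter predicts and updates by

$$Y_{t+1}\mid h_t,a_{t+1},u_{t+1}\ \sim\ \mathcal N(H_a\mu_t,\,s_t),\tag{1}$$

$$\mu_{t+1}=G_a\mu_t+L_au_{t+1}+f_ts_t^{-1}(y_{t+1}-H_a\mu_t),\tag{2}$$

$$\Sigma_{t+1}=G_a\Sigma_tG_a'+F_a-f_ts_t^{-1}f_t'.\tag{3}$$

It is *valid* if $s_t\succ0$ along every mode sequence.

When $\Sigma_0$ and all the $W_a$ are positive semidefinite (psd), these equations are the Kalman filter of a switched LDS (Appendix A.2). As the cPLG update implicitly does, we assume that the LDSs to be represented have nonsingular $s_t$. Our lower bounds do not assume this.

**Tests** A *test* $\tau=(w,i)$ consists of a nonempty word $w$ of modes and an index $i\le m$. To perform it, the agent executes $w$ with zero inputs and records coordinate $i$ of the last observation. Two tests are *compatible* if the word of one is a prefix of, or equal to, the word of the other. Only compatible tests can be performed in a single run, so only their covariances can be measured. This restriction does not arise in the cPLG.

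Starting from empty matrices for the empty word, define

$$O_{aw}=\begin{pmatrix}H_a\\O_wG_a\end{pmatrix},\qquad
\Psi_{aw}=\begin{pmatrix}R_a&C_a'O_w'\\O_wC_a&O_wF_aO_w'+\Psi_w\end{pmatrix},\tag{4}$$

and put $K_w(\Sigma)=O_w\Sigma O_w'+\Psi_w$. Let $c_\tau'$ be the row of $O_w$ that corresponds to $\tau$. For a compatible pair $\pi=(\tau,\tilde\tau)$, let $E_\pi=(c_\tau c_{\tilde\tau}'+c_{\tilde\tau}c_\tau')/2$, and let $\nu_\pi$ be the corresponding entry of $\Psi_w$, where $w$ is the longer word. Appendix A.1 shows that in a valid filter

$$\mathrm E[\tau\mid h_t]=c_\tau'\mu_t,\qquad \mathrm{Cov}[\tau,\tilde\tau\mid h_t]=\mathrm{tr}(E_\pi\Sigma_t)+\nu_\pi.\tag{5}$$

Let $\mathcal V$ be the span of all the $E_\pi$. Its dimension is some $r\le n(n+1)/2$.

**Definition 1.** *An $n$-dimensional sPLG is a valid filter, together with core tests $\tau_1,\dots,\tau_n$ and compatible core pairs $\pi_1,\dots,\pi_r$, such that:*

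1. *$c_{\tau_i}=e_i$, and deleting the first mode of a core test of length at least two gives a core test;*
2. *the $E_{\pi_j}$ form a basis of $\mathcal V$, and every $\nu_{\pi_j}$ is zero;*
3. *$\Sigma_0\in\mathcal V$.*

The state of an sPLG consists of $\mu_t$ and the $r$ numbers $\mathrm{tr}(E_{\pi_j}\Sigma_t)$. By (5), these are exactly the conditional means of the core tests and the conditional covariances of the core pairs. Appendix A.1 shows that they suffice for the update. The model never needs a covariance between experiments that cannot be run together.

To recover the cPLG, take $k=m=1$, use the next $n$ observations as core tests, and use all their pairs as core pairs. Then $H=e_1'$ and $G$ is a companion matrix. By (4), condition 2 says that $R=0$, that $C$ is a multiple of $e_n$, and that $F$ vanishes outside its last row and column. These are precisely the updates of Rudary and Singh (2006). In particular, the matrix $W$ of a cPLG is already indefinite whenever $C\ne0$.

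A filter, and hence a switched LDS, has

$$p(n)=n+\tfrac12n(n+1)+k\left[n^2+nl+nm+\tfrac12(n+m)(n+m+1)\right]$$

parameters. Put $q(n)=p(n)-(3n^2+n)/2$. Our main result compares the two model classes.

**Theorem 1.**

*(a) Every $n$-dimensional switched LDS has an equivalent sPLG of dimension at most $n$. Given its core tests and pairs, this sPLG has at most $q(n)$ free parameters. If $l\ge1$, the count is optimal: these LDSs cannot be covered by countably many families, each with fewer than $q(n)$ parameters, whose means and covariances are locally Lipschitz in the parameters.*

*(b) If $k=1$ or $n=1$, every $n$-dimensional sPLG has an equivalent $n$-dimensional switched LDS.*

*(c) If $k\ge2$, some two-dimensional sPLG has no equivalent switched LDS of any finite dimension.*

The subsumption theorems of Rudary and Singh concern the case $k=1$ of part (a). Parts (b) and (c) locate the point at which predictive state begins to add expressive power. The proof is in Appendix A.3 and draws on the next two sections.

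## 3. Latent Realization of the sPLG

To turn a filter into an LDS, we must make its covariance parameters psd. For a symmetric matrix $\Pi$, define the *shift* by $\Pi$ as

$$\Sigma_0\mapsto\Sigma_0-\Pi,\qquad
W_a\mapsto W_a+\begin{pmatrix}G_a\\H_a\end{pmatrix}\Pi\begin{pmatrix}G_a\\H_a\end{pmatrix}'-\begin{pmatrix}\Pi&0\\0&0\end{pmatrix}.\tag{6}$$

By induction in (4), a shift adds $O_w\Pi O_w'$ to $\Psi_w$. It therefore preserves every $K_w(\Sigma_0)$, and by Appendix A.1 it preserves validity and the distribution of the observations.

This freedom is familiar from stochastic realization and indefinite filtering (Faurre, 1976; Hassibi et al., 1999). The next proof adapts the storage-function argument of Willems (1972).

**Lemma 2.** *Let $k=1$ or $n=1$, and consider a filter, valid or not, whose vectors $c_\tau$ span $\mathbb R^n$. Then $K_w(\Sigma_0)\succeq0$ for all $w$ if and only if some shift makes $\Sigma_0$ and all the $W_a$ psd.*

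*Proof.* If the parameters are psd, then so is every $K_w(\Sigma_0)$, by (4). For the other direction, define

$$\phi(z)=\inf\{y'\Psi_wy:\ w\text{ a word},\ O_w'y=z\}.$$

The hypotheses make this set nonempty. Since $K_w(\Sigma_0)\succeq0$, we have $\phi(z)\ge-z'\Sigma_0z$. Hence $\phi$ is finite and $\phi(0)=0$.

We claim that $\phi$ is a quadratic form. For $n=1$ this follows from $\phi(\lambda z)=\lambda^2\phi(z)$. For $k=1$, the nested matrices $K_w(\Sigma_0)$ define a semi-inner product on finitely supported sequences $y$. The matrices $O_w'$ define a linear map from those sequences onto $\mathbb R^n$. Choose a linear right inverse $z\mapsto y(z)$. Then $\phi(z)+z'\Sigma_0z$ is the squared distance from $y(z)$ to the kernel of this map. Orthogonal projection in the Hilbert completion shows that it is quadratic in $z$.

Write $\phi(z)=-z'\Pi z$, so that $\Sigma_0-\Pi\succeq0$. Given $w$ and $y$ with $O_w'y=z$, prepend a mode $a$ to $w$ and a vector $y_1$ to $y$. Using (4) and taking the infimum over $w$ and $y$ gives

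$$\phi(G_a'z+H_a'y_1)\le\begin{pmatrix}z\\y_1\end{pmatrix}'W_a\begin{pmatrix}z\\y_1\end{pmatrix}+\phi(z).$$

This says that the shifted $W_a$ is psd. □

Rudary and Singh (2006) observed that estimated cPLGs sometimes produce covariance matrices that are not psd. By Lemma 2, the covariances $K_w(\Sigma_0)$ are psd at all horizons exactly when one finite system of linear matrix inequalities in $\Pi$ is feasible.

The lemma also places the cPLG relative to the LDS of that paper, whose process and observation noises are independent. Take $k=m=1$. Let $\mathsf L_n$ be the class of systems given by such LDSs of dimension at most $n$, with zero noise variances allowed. Let $\mathsf P_n$ be the class given by valid cPLGs of dimension at most $n$.

**Theorem 3.** *For every $n\ge1$, $\mathsf L_n\subsetneq\mathsf P_n\subseteq\mathsf L_{n+1}$.*

Thus, with additive actions alone, predictive state saves at most one dimension. The proof is in Appendix A.4.

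## 4. Separation of sPLGs from LDSs

With a second mode, no number of extra latent dimensions is enough. Our examples have a negative "observation noise" $R$, and their predicted variances stay positive because an odd integer cannot be zero.

All inputs are zero in this section. The competing LDS may be *time-varying*, meaning that its matrices are arbitrary functions of $t$ and $a_t$. Total variation distance is normalized to lie in $[0,1]$.

### 4.1. Parity Filters

Let $m=1$ and $\mathcal A=\mathcal B\cup\{*\}$, where we call $*$ the *read* mode. Choose integer matrices $G_b$ for $b\in\mathcal B$, an integer vector $c$, and a psd integer matrix $\Lambda$. For a word $w=b_1\cdots b_j$ over $\mathcal B$, put $G_w=G_{b_j}\cdots G_{b_1}$. We require $c'G_w\Lambda G_w'c$ to be odd for every such word, including the empty one.

The *parity filter* has these matrices $G_b$, together with

$$\Sigma_0=F_*=2\Lambda,\qquad H_*=c',\qquad R_*=-1,\qquad R_b=1\quad(b\in\mathcal B).$$

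All its other parameters, including $G_*$, are zero.

Here $f_t=0$ and $\mu_t=0$ at all times. Also $\Sigma_t=2G_w\Lambda G_w'$, where $w$ lists the modes since the last read, or since the start. A mode in $\mathcal B$ therefore emits a standard normal observation. A read emits an independent centered normal observation with variance

$$v(w)=2\,c'G_w\Lambda G_w'c-1\ \ge\ 1.\tag{7}$$

The filter is thus valid. By Appendix A.3, it has an equivalent sPLG of no greater dimension.

### 4.2. A Two-Dimensional Separation

Let $\mathcal B=\{b\}$ and take

$$G_b=\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad c=e_1,\qquad\Lambda=e_1e_1'.\tag{8}$$

The parity condition holds because $G_b\equiv I\pmod 2$. A read after $j$ uses of $b$ has variance $2\left(\mathrm{Re}\,(1+2\sqrt{-1})^j\right)^2-1$.

**Theorem 4.** *For every $N$ there is a $\delta>0$ with the following property. Let the modes be independent and uniformly random. Then, for every time-varying switched LDS of dimension $N$ and every $T$, the distributions of $h_T$ under that LDS and under the sPLG defined by (8) are at total variation distance at least $1-2e^{-\delta T}$.*

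In other words, a single random trajectory distinguishes this sPLG from any given LDS, with exponentially small error. The proof is in Appendix A.6, which also gives a stable variant and rules out exact representations with additional hidden discrete states.

The irrational rotation in (8) is borrowed from the probability clock (Jaeger, 2000). Semialgebraic obstructions to realization were used for hidden quantum models by Fanizza et al. (2024), building on Monràs and Winter (2016). Fijalkow et al. (2017) use a related obstruction for linear orbits. Our proof obtains such an obstruction from the conditional variances of a Gaussian model, and then amplifies it along a trajectory.

### 4.3. Separation at Polynomial Horizons

Theorem 4 gives no useful bound on $\delta$. In higher dimensions, a large gap appears after only polynomially many timesteps.

**Theorem 5.** *For every sufficiently large $n$, there are two sPLGs of dimension at most $n$, each with five modes and scalar observations, with the following properties.*

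*(a) For some $T=O(n^4)$, any time-varying switched LDS that agrees with the first sPLG on all mode sequences of length $T$ has dimension $2^{\Omega(n)}$.*

*(b) Any time-varying switched LDS of dimension at most $2^{n^{1/7}}$ is at total variation distance at least $1-e^{-n}$ from the second sPLG along some mode sequence of length $O(n^7)$.*

The proof, in Appendix A.7, is a reduction to known lower bounds on psd rank. Part (a) uses a recent preprint on matchings (OpenAI, 2026), on which nothing else here depends. Part (b) uses Lee et al. (2015).

## 5. Conclusion

We have introduced the sPLG and shown that it subsumes switched LDSs of equal dimension with an optimal number of parameters. The two classes coincide with one mode or one dimension. With two modes and two dimensions, the predictive class contains a system that no finite-dimensional LDS approximates over long trajectories. At polynomial horizons, exact latent representation can cost exponentially many dimensions.

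Several questions remain. First, our examples are artificial, and we do not know how often the gap matters in applications. Second, we have not proved an approximation lower bound of $2^{\Omega(n)}$; the methods of Kothari and Lin (2026) may help there. Finally, the validity test of Lemma 2 does not extend to general sPLGs, so an estimation procedure that always returns a valid model, while retaining the extra expressive power, will need a different certificate.

## A. Appendices

### A.1. State Update

By (4), $O_w$ and $\Psi_w$ are leading blocks of the corresponding matrices for any extension of $w$. Moreover,

$$K_{aw}(\Sigma_t)=\begin{pmatrix}s_t&f_t'O_w'\\O_wf_t&K_w(G_a\Sigma_tG_a'+F_a)\end{pmatrix}.$$

When $s_t\succ0$, its Schur complement in this matrix is $K_w(\Sigma_{t+1})$. By induction, a filter is valid exactly when $K_w(\Sigma_0)\succ0$ for all nonempty $w$.

Suppose a valid filter executes $w$ after $h_t$. We claim that the observations are jointly Gaussian with covariance $K_w(\Sigma_t)$, and that their means are obtained by running (1) and (2) without the correction term in (2). With zero inputs, these means are $O_w\mu_t$.

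For the inductive step, consider the word $aw$. Given the first observation, the others have covariance $K_w(\Sigma_{t+1})$ and a mean that is affine in $y_{t+1}$ with slope $O_wf_ts_t^{-1}$. The joint distribution is therefore Gaussian, with the block covariance displayed above. The correction term has mean zero. This proves the claim, and (5) follows.

It remains to check that the state of an sPLG updates itself. Write $a\tau$ and $a\pi$ for the result of prepending $a$ to a test or to both tests of a pair. Then $c_{a\tau}=G_a'c_\tau$, and

$$(H_a\Sigma H_a')_{ij}=c_{(a,i)}'\Sigma c_{(a,j)},\qquad (G_a\Sigma H_a')_{ij}=c_{a\tau_i}'\Sigma c_{(a,j)},$$

$$\mathrm{tr}(E_\pi G_a\Sigma G_a')=\mathrm{tr}(E_{a\pi}\Sigma).$$

Every pair on the right is compatible. Each of these quantities is therefore a fixed linear combination of the numbers $\mathrm{tr}(E_{\pi_j}\Sigma)$. Thus the current state determines $s_t$ and $f_t$, and with the new action and observation it determines the next state.

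### A.2. The Switched LDS

A switched LDS has a latent vector $X_1\sim\mathcal N(\mu_0,\Sigma_0)$ and evolves by

$$X_{t+1}=G_{a_t}X_t+L_{a_t}u_t+\xi_t,\qquad Y_t=H_{a_t}X_t+\zeta_t.$$

Given $a_t$, the pair $(\xi_t,\zeta_t)\sim\mathcal N(0,W_{a_t})$ is independent of the past. Gaussian conditioning gives $X_{t+1}\mid h_t\sim\mathcal N(\mu_t,\Sigma_t)$, with updates (2) and (3). The LDS of Rudary and Singh (2006) is the case $k=m=1$, $C=0$.

Even when the LDS is time-varying or degenerate, its conditional distributions are Gaussian, and their covariances depend on the history only through its modes.

### A.3. Proof of Theorem 1

**Construction** We convert any valid filter into an sPLG. The first step is the usual search for core tests (Littman et al., 2001), or equivalently observability reduction (Petreczky et al., 2013).

Choose tests of length one whose vectors form a basis for the span of all length-one test vectors. Then repeatedly add a test $a\tau$, with $\tau$ already chosen, whenever $c_{a\tau}$ lies outside the current span. The process stops with $d\le n$ tests. Their span is invariant under every $G_a'$, so it contains every $c_\tau$.

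Let $M$ have rows $c_{\tau_1}',\dots,c_{\tau_d}'$. There are matrices $\bar G_a$ and $\bar H_a$ with $MG_a=\bar G_aM$ and $H_a=\bar H_aM$. Complete them to a $d$-dimensional filter with

$$M\mu_0,\quad M\Sigma_0M',\quad ML_a,\quad MF_aM',\quad MC_a,\quad R_a.$$

By (4), $\bar O_wM=O_w$ and $\bar\Psi_w=\Psi_w$. All means and covariances are unchanged, so the new filter is valid and equivalent to the old one. The rows of $M$ are independent, so $\bar c_{\tau_i}=e_i$. This gives condition 1.

In the new filter, choose core pairs whose matrices form a basis of $\mathcal V$. A shift adds $\mathrm{tr}(E_\pi\Pi)$ to $\nu_\pi$. By independence of the $E_{\pi_j}$, some shift makes all the $\nu_{\pi_j}$ zero. This gives condition 2. Finally, replace $\Sigma_0$ by its orthogonal projection onto $\mathcal V$. No entry of any $K_w(\Sigma_0)$ changes, and condition 3 holds.

**Parameter Count** Condition 1 fixes $d$ distinct rows of the parameter matrices. A core test $(a,j)$ fixes row $j$ of $H_a$, and a core test $a\tau_j$ fixes row $j$ of $G_a$. This removes $d^2$ parameters.

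Given the $G_a$ and $H_a$, condition 2 imposes $r$ linear equations on the $W_a$. These are independent, since shifts can give the $\nu_{\pi_j}$ arbitrary values. Condition 3 removes a further $d(d+1)/2-r$ parameters. There remain

$$q(d)=d+(k-1)d^2+k\left[dl+dm+\tfrac12(d+m)(d+m+1)\right]\le q(n).$$

**Optimality** Fix a mode $b$. Put $O=O_{b^n}$ and $\Gamma=(L_b\ \ G_bL_b\ \cdots\ G_b^{n-1}L_b)$. Let $\Omega\subset\mathbb R^{p(n)}$ be the nonempty open semialgebraic set on which $O$ and $\Gamma$ have rank $n$, and $\Sigma_0$ and all the $W_a$ are positive definite. Let $\Phi$ list the covariances and the coefficients of the means, as affine functions of the inputs, for all words of length at most $2n+1$. This map is polynomial.

Consider two points of $\Omega$ with the same image. They agree on

$$O\Gamma,\qquad OG_a\Gamma,\qquad H_a\Gamma,\qquad OL_a,\qquad O\mu_0,$$

because all these entries are coefficients of means. As in Ho and Kalman (1966), the two rank-$n$ factorizations of $O\Gamma$ differ by a change of basis. After that change the points have the same $O$ and $\Gamma$, and hence the same $G_a$, $H_a$, $L_a$ and $\mu_0$.

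A shift now makes their matrices $\Sigma_0$ equal, so their matrices $\Psi_w$ agree for $|w|\le2n+1$. By (4), $\Psi_{ab^n}$ and $\Psi_{b^n}$ determine $R_a$, $OC_a$ and $OF_aO'$. They therefore determine $W_a$.

Each fiber of $\Phi$ is thus contained in the set obtained from one point by a change of basis and a shift. That set has dimension at most $n^2+n(n+1)/2$. The semialgebraic set $\Phi(\Omega)$ consequently has dimension at least $q(n)$. Countably many locally Lipschitz images of subsets of $\mathbb R^{q(n)-1}$ have smaller Hausdorff dimension and cannot cover it. This proves (a).

Part (b) follows from Lemma 2. For $k=2$ and $m=1$, part (c) follows from Theorem 4; the sPLG there has dimension exactly two, by (b). For larger $k$ and $m$, duplicate a mode and append independent standard normal coordinates to the observations. □

### A.4. Proof of Theorem 3

The inclusion $\mathsf L_n\subseteq\mathsf P_n$ is the theorem of Rudary and Singh (2006).

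By Lemma 2, a system in $\mathsf P_n$ is an LDS of dimension at most $n$ with possibly correlated noises. Write $\xi_t=D\zeta_t+\tilde\xi_t$, with $\tilde\xi_t$ independent of $\zeta_t$. Take $(X_t,\zeta_t)$ as the latent vector. Its process noise is $(\tilde\xi_t,\zeta_{t+1})$, and the observation is a noiseless linear function of it. Hence $\mathsf P_n\subseteq\mathsf L_{n+1}$.

For strictness, let $Y_t=\zeta_t+\zeta_{t-n}$, where the $\zeta_t$ are independent standard normals. This is an $n$-dimensional LDS with correlated noises, so it lies in $\mathsf P_n$ by the construction in Appendix A.3.

If it lay in $\mathsf L_n$, then $g_j=\mathrm{Cov}[Y_1,Y_{1+j}]$ would equal $HG^j\Sigma_0H'$ for $j\ge1$. Write the characteristic polynomial of $G$ as $z^i\chi(z)$, with $i\le n$ and $\chi(0)\ne0$. Then $G^n\chi(G)=0$, so $g_n$ is a linear combination of the $g_j$ with $j>n$. These are all zero, whereas $g_n=1$. □

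### A.5. From Psd Rank to Statistical Distance

The *psd rank* of a nonnegative matrix $V$ is the least $\ell$ for which $V_{xw}=\mathrm{tr}(P_xQ_w)$ with real psd matrices $P_x,Q_w$ of order $\ell$. It is unchanged by transposition and by positive scalings of rows and columns. The matrices of a given shape with psd rank at most $\ell$ form a closed set (Fawzi et al., 2015, Theorems 2.9 and 2.12).

Fix a parity filter and finite sets $\mathcal X,\mathcal W$ of words over $\mathcal B$. Define the matrix $V^*_{xw}=v(xw)$ on $\mathcal X\times\mathcal W$, and put $B=2+\max_{\mathcal X}|x|+\max_{\mathcal W}|w|$.

**Lemma 6.** *Consider a time-varying switched LDS of dimension $N$.*

*(i) If it agrees with the filter on all mode sequences of length $B$, then $V^*$ has psd rank at most $N+1$.*

*(ii) Let $0<\epsilon\le1$. Suppose every matrix $V$ of psd rank at most $N+1$ has an entry with $V_{xw}/V^*_{xw}\notin(e^{-\epsilon},e^\epsilon)$. Then for every $J$, the two models are at total variation distance at least $1-e^{-J\epsilon^2/20}$ along some mode sequence of length $JB$. Under independent uniform modes, their distributions of $h_{JB}$ are at distance at least $1-\varrho^J$, where $\varrho=1-k^{-B}(1-e^{-\epsilon^2/20})$.*

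*Proof.* For each $(x,w)$ form a *block* of $B$ modes. Its first part is $x$, padded on the left with reads to length $1+\max|x|$. Its second part is $w$, padded on the right with reads to length $1+\max|w|$. Let $Z$ be the observation at the first read after $w$. Under the filter, $Z\sim\mathcal N(0,V^*_{xw})$ given any history preceding the block.

Now condition the LDS on such a history. Let $X$ be its latent vector at the start of the second part. This time is the same for all $(x,w)$. The conditional covariance $P_x$ of $X$ does not depend on $w$. Also $Z$ equals $c_w'X$ plus independent noise of variance $\nu_w\ge0$, where $c_w$ and $\nu_w$ do not depend on $x$. The conditional variance of $Z$ is therefore

$$V_{xw}=\mathrm{tr}\left[\begin{pmatrix}P_x&0\\0&1\end{pmatrix}\begin{pmatrix}c_wc_w'&0\\0&\nu_w\end{pmatrix}\right].$$

This matrix has psd rank at most $N+1$. Taking the empty history proves (i).

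For (ii) we use the Hellinger affinity $\int\sqrt{d\mathbb P\,d\mathbb Q}$. Total variation distance is at least one minus the affinity, and taking marginals cannot decrease the affinity. In a two-stage experiment, the affinity is at most that of the first stage times the supremum of the conditional affinities of the second.

After any history, the hypothesis supplies a pair $(x,w)$ at which $V$ and $V^*$ differ by a factor of at least $e^\epsilon$. Since $V$ depends only on the earlier modes, we can choose this pair as a function of those modes. Whatever the conditional means, the affinity for this block is at most that for $Z$, which is at most

$$\left(\frac{2\sqrt{V_{xw}V^*_{xw}}}{V_{xw}+V^*_{xw}}\right)^{1/2}\le\cosh(\epsilon/2)^{-1/2}\le e^{-\epsilon^2/20}.$$

The last step uses $\log\cosh z\ge z^2/2-z^4/12$.

Choosing $J$ blocks successively gives a fixed mode sequence with affinity at most $e^{-J\epsilon^2/20}$. Under uniform modes, the conditional affinity of the next $B$ modes and observations is the average of the affinities for the $k^B$ possible words. One of these words is the block just chosen, so the average is at most $\varrho$. Multiplying over $J$ blocks finishes the proof. □

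### A.6. Proof of Theorem 4

Write $(1+2\sqrt{-1})^j=\alpha_j+\beta_j\sqrt{-1}$, and let $\theta=\arctan2$. The number $e^{2\theta\sqrt{-1}}=(-3+4\sqrt{-1})/5$ is not an algebraic integer, so $\theta/\pi$ is irrational. Hence both

$$\{\beta_i/\alpha_i=\tan i\theta:\ i\ge0\}\qquad\text{and}\qquad\{\alpha_j/\beta_j=\cot j\theta:\ j\ge1\}$$

are dense in $\mathbb R$. With $\mathcal X=\mathcal W=\{b^0,\dots,b^I\}$, equation (7) gives

$$V^*_{ij}=2(\alpha_i\alpha_j-\beta_i\beta_j)^2-1.$$

We show that for every $\ell$, the psd rank of this matrix exceeds $\ell$ once $I$ is large.

Suppose the psd rank is at most $\ell$. After dividing row $i$ by $2\alpha_i^2$, we obtain psd matrices of order $\ell$ with

$$\mathrm{tr}(P_iQ_j)=(\alpha_j-\beta_j\tan i\theta)^2-\frac1{2\alpha_i^2}.$$

Following the passage from factorizations to lifts in Fawzi et al. (2015, Theorem 3.3), define

$$\mathcal S=\left\{\lambda\in\mathbb R:\ \exists z>0,\ \exists P\succeq0,\ \ \mathrm{tr}(PQ_j)=(\alpha_j-\beta_j\lambda)^2-z\ \text{ for }0\le j\le I\right\}.$$

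This set contains $\tan i\theta$ for $0\le i\le I$. It does not contain $\cot j\theta$ for $1\le j\le I$, since equation $j$ would then give $\mathrm{tr}(PQ_j)=-z<0$.

The equations defining $\mathcal S$ are homogeneous and linear in the vector $(P,z,1,\lambda,\lambda^2)$, which has $\Delta=\ell(\ell+1)/2+4$ coordinates. At most $\Delta$ of them imply all the rest. Thus $\mathcal S$ is the fiber over some $A$ of

$$\left\{(A,\lambda)\in\mathbb R^{\Delta\times\Delta}\times\mathbb R:\ \exists z>0,\ \exists P\succeq0,\ \ A\,(P,z,1,\lambda,\lambda^2)'=0\right\}.$$

This set depends only on $\ell$, and it is semialgebraic by the Tarski–Seidenberg theorem. By cylindrical decomposition, the fibers of a fixed semialgebraic set have a bounded number of connected components (Bochnak et al., 1998, Chapter 2). Call the bound $\kappa$. It does not depend on $I$.

By density, we can choose $\kappa+1$ points $\tan i\theta$ with a point $\cot j\theta$ strictly between each consecutive two. If $I$ exceeds all the indices used, then $\mathcal S$ has at least $\kappa+1$ components. This is a contradiction.

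Given $N$, fix $I$ so that $V^*$ has psd rank greater than $N+1$. Closedness supplies an $\epsilon$ satisfying the hypothesis of Lemma 6(ii). Both $\epsilon$ and $B$ depend only on $N$. Since $1/2\le\varrho<1$, the distance at time $T$ is at least

$$1-\varrho^{\lfloor T/B\rfloor}\ge1-2\varrho^{T/B}.$$

Take $\delta=-(\log\varrho)/B$. □

**A Stable Variant** The growth of the variances in (8) is inessential. In three dimensions, replace $G_b$ by $\mathrm{diag}(G_b,1)/3$ and take $\Sigma_0=F_*=\mathrm{diag}(2,0,-1)$, $H_*=(1\ 0\ 1)$ and $R_*=0$. Both transition matrices are now strict contractions. The read variances become $9^{-j}v(b^j)\in(0,2]$. This only rescales the rows and columns of $V^*$, so the same proof applies.

**Hidden Discrete States** Suppose the parameters of the LDS may also depend on a hidden Markov chain with $S$ states, whose transitions are controlled by the modes. Allow the initial vector and the independent noises to be non-Gaussian with finite variance.

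Given $X$ and the hidden state at the start of the second part of a block, $\mathrm E[Z^2]$ is a nonnegative quadratic polynomial in $X$. It is therefore a psd form in $(X,1)$. Summing over hidden states gives a psd factorization of order $S(N+1)$ for the matrix of second moments. Hence no such model is equivalent to the sPLG defined by (8).

### A.7. Proof of Theorem 5

We may assume that $n$ is even, by decreasing it by one if necessary. Let $c=e_1$. Let $\mathcal B$ have four modes, whose transposed matrices $G_b'$ are:

- the swap of coordinates 1 and 2;
- the cyclic shift of coordinates;
- the negation of coordinate 1;
- the matrix $I+(e_2+e_3)e_1'$.

Each preserves the parity of the coordinate sum of an integer vector. If $\Lambda$ is a symmetric integer matrix with unit diagonal, then $z'\Lambda z\equiv\sum_iz_i\pmod2$ for every integer vector $z$. Any psd $\Lambda$ of this kind therefore defines a parity filter.

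Every permutation is a product of $O(n^2)$ adjacent transpositions, and hence of $O(n^3)$ swaps and shifts. After a suitable permutation, the fourth matrix enlarges the support of an indicator vector by two. Consequently, for every $U\subseteq\{1,\dots,n\}$ of odd size, there is a word $w_U$ of length $O(n^4)$ with $G_{w_U}'e_1=\mathbf 1_U$.

**Part (a)** We use the following theorem (OpenAI, 2026). Fix $0<\rho<1$. Consider the matrix indexed by the perfect matchings $\mathcal M$ of the complete graph on $n$ vertices and the odd vertex sets $U$, with entries $|\mathcal M\cap\partial U|-1+\rho$. Here $\partial U$ is the set of edges with exactly one endpoint in $U$. This matrix has real psd rank $2^{\Omega(n)}$.

Let $\Lambda_{\mathcal M}=\sum_{\{i,j\}\in\mathcal M}(e_i-e_j)(e_i-e_j)'$, which is psd with unit diagonal. Take $\Lambda=\Lambda_{\mathcal M_0}$ for one fixed matching $\mathcal M_0$. For each $\mathcal M$, a permutation word $x_{\mathcal M}$ of length $O(n^3)$ gives $G_{x_{\mathcal M}}\Lambda G_{x_{\mathcal M}}'=\Lambda_{\mathcal M}$. By (7),

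$$v(x_{\mathcal M}w_U)=2\,\mathbf 1_U'\Lambda_{\mathcal M}\mathbf 1_U-1=2\,|\mathcal M\cap\partial U|-1.$$

This is twice the cited matrix with $\rho=1/2$. Lemma 6(i) proves (a).

**Part (b)** We use Theorems 3.1 and 5.3 of Lee et al. (2015), the latter based on Grigoriev (2001). Together they give the following statement.

For every odd $d\ge3$ there is a function $D$ on $\{0,1\}^d$ such that, under the uniform distribution,

$$\mathrm E\,D=1,\qquad \mathrm E\Big[D(z)\big(\textstyle\sum_iz_i-d/2\big)^2\Big]=0,\qquad |D|\le d^{3/2}.$$

For $n\ge2d$ and a matrix $V$ indexed by $z\in\{0,1\}^n$ and the $d$-subsets $U$ of $\{1,\dots,n\}$, let $\mathcal L(V)$ be the average of $D(z_U)V_{zU}$. If $V$ has entries in $[0,1]$ with average $\bar V>0$, and $0<\eta\le1$, then $\mathcal L(V)\ge-\eta$ whenever

$$\mathrm{rank}_{\rm psd}(V)^2\le\bar V\left(\frac{\gamma\eta n}{d^{9/2}\log n}\right)^{d/2}\left(\frac{\eta}{d^{3/2}}\right)^3.\tag{9}$$

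Here $\gamma>0$ is a universal constant.

Let $d$ be the largest odd integer not exceeding $n^{3/20}$, and let $\Lambda=\mathbf 1\mathbf 1'$. Using shifts and negations, a word $x_z$ of length at most $2n$ gives $G_{x_z}\mathbf 1=\mathbf 1-2z$. For $|U|=d$,

$$V^*_{zU}=v(x_zw_U)=8\Big(\sum_{i\in U}z_i-d/2\Big)^2-1.$$

Thus $1\le V^*_{zU}\le2d^2$ and $\mathcal L(V^*)=-1$.

Put $\epsilon=1/(8d^{7/2})$, and suppose every ratio $V_{zU}/V^*_{zU}$ lies in $(e^{-\epsilon},e^\epsilon)$. Then

$$|V_{zU}-V^*_{zU}|\le4\epsilon d^2=\frac1{2d^{3/2}},$$

so $\mathcal L(V)\le-1/2$. The matrix $V/(4d^2)$ has entries in $[1/(8d^2),1]$, and $\mathcal L$ takes a value at most $-1/(8d^2)$ on it. It must therefore violate (9) with $\eta=1/(9d^2)$. This gives

$$\mathrm{rank}_{\rm psd}(V)^2>\frac1{8d^2\,(9d^{7/2})^3}\left(\frac{\gamma n}{9d^{13/2}\log n}\right)^{d/2}.$$

Since $d^{13/2}\le n^{39/40}$, the base of the last power tends to infinity. For large $n$ we obtain

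$$\mathrm{rank}_{\rm psd}(V)>2^d\ge2^{n^{1/7}}+1.$$

Lemma 6(ii) therefore applies to every $N\le2^{n^{1/7}}$. Take $J=20n/\epsilon^2=1280\,nd^7$. The distance is at least $1-e^{-n}$, and the mode sequence has length $JB=O(n^7)$. □
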